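\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\bigo}{\mathcal{O}}

\title{Parallel Sampling of Solved Random Layered Circuits\\
by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machta, DeDeo, Mertens and Moore showed that a layered Boolean circuit with
uniformly random wiring can be generated, along with the values of all its
gates, in polylogarithmic parallel time, provided that the inputs and gate
types can be sampled, and single gates evaluated, in such time. A simpler
proof is given here. A circuit becomes easy to evaluate if its truth values
are sorted between levels, and absorbing the sorting permutations into the
wires is a bijection on wirings. Thus one deterministic change of variables
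turns a random instance into a solved random instance, with no trial values
to draw and no conditional probabilities to compute. The argument extends to
every wiring distribution that is invariant under permuting the outputs of
each level. For $N$ gates of bounded in-degree, the change of variables takes
$\bigo(\log N)$ time on $\bigo(N)$ processors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To average over the disorder in a physical or computational system, one needs
a supply of random instances with known solutions. Nothing requires the
instance to be chosen first, and sometimes much effort is saved by producing
the two together. Planting a solution in a random constraint satisfaction
problem is a familiar example~\cite{KZ}.

Parallel computation offers another. A PRAM is a collection of synchronous
processors with a shared memory. We call a computation \emph{fast} if a PRAM
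performs it in polylogarithmic time with polynomially many processors; the
decision problems with fast deterministic algorithms form the class $\NC$.
The Circuit Value Problem (CVP) asks for the values of the gates of a given
Boolean circuit on given inputs. It is $\PP$-complete, so it has no fast
algorithm unless $\PP=\NC$~\cite{GHR}. Machta, DeDeo, Mertens and
Moore~\cite{MDMM} studied CVP on layered circuits with uniformly random
wiring. Besides analyzing saturation and chaos for particular choices of
gates, they obtained a general sampling theorem~\cite[Sec.~7]{MDMM}: whenever
the inputs and gate types have a fast sampler and single gates can be
evaluated fast, the pair (instance, solution) has a fast sampler too.

This paper gives a simpler proof of that theorem, in its full generality. The
original construction makes a separate random trial of every level for every
possible number of TRUE values arriving at it. It then selects a consistent
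chain of trials, and finally draws wires conditioned on the selected truth
values. We instead draw one ordinary instance and evaluate it as though the
values were sorted between levels. Sorting only permutes wires, so we have
really evaluated a different circuit. The passage from the first circuit to
the second is one-to-one, and hence preserves the uniform distribution.

Several of the ideas involved are old. From~\cite{MDMM} we keep the
observation that a level can be summarized by its number of TRUE values, and
that these numbers can be followed through the circuit in parallel. The same
statistic is central to work on broadcasting in random layered
graphs~\cite{MMP}. Composing transition tables in parallel is a classical
prefix computation~\cite{LF}. Teng~\cite{Teng} used such doubling to simulate
random walks; see also~\cite{AHSS}, where one random number per step serves
all states. The model for our change of variables is the sampler of
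Babai~\cite{Babai} and Boppana and Lagarias~\cite{BL} for a random string
together with its parity, which is discussed in~\cite{Viola}. Hiding
permutations between consecutive layers is familiar from Kilian's
randomization of branching programs~\cite{Kilian}. Our contribution is the
sorting bijection, which we have not seen applied to this problem.

Section~\ref{sec:model} fixes the ensembles and the notation.
Section~\ref{sec:proof} states the sampling theorem and contains its entire
proof, which relies on no outside result. Three by-products of the proof are
collected in Sec.~\ref{sec:more}, and Sec.~\ref{sec:disc} compares it with
the original argument.

\section{Random Layered Circuits}
\label{sec:model}

A circuit has $D$ levels of $L$ gates each, and running times are measured in
terms of $N=DL$. Write $[L]=\{1,\dots,L\}$. We regard a row of truth values
as a function $x\colon[L]\to\{0,1\}$, with $1$ for TRUE, and let $|x|$ be its
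number of ones. The inputs form the row $x_0$.

The gates may be arbitrary Boolean functions, called connectives
in~\cite{MDMM}, and their in-degrees may differ. Let $P_n$ be the set of
input terminals of the gates on level $n$. Together these gates define a map
$G_n$ that takes an assignment $P_n\to\{0,1\}$ to a row of outputs. The
wiring of the level is a function $w_n\colon P_n\to[L]$, which gives each
terminal the address that it reads in the previous row. An \emph{instance} is
a triple $(x_0,G,w)$, where $G=(G_1,\dots,G_D)$ is specified by the list of
gate types and $w=(w_1,\dots,w_D)$. Its \emph{solution} is the unique
sequence of rows satisfying
\begin{equation}
\label{eq:solution}
x_n=G_n(x_{n-1}\circ w_n),\qquad n=1,\dots,D.
\end{equation}

The pair $(x_0,G)$ may have any distribution with a fast sampler. In
particular, gate types may be correlated both within and across levels. Given
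$(x_0,G)$, all addresses are independent and uniform in $[L]$. In other
words, $w$ is uniform on the finite set of all wirings.

Two conventions are implicit in~\cite{MDMM}, and we adopt both. First, a
single gate has polynomially bounded in-degree and can be evaluated fast.
This is automatic for bounded in-degree, or for explicitly listed truth
tables. Second, a processor can draw a uniform element of $[L]$, so that an
unsolved instance can be generated fast.\footnote{With fair bits alone, even
the unsolved instance may be obtainable only approximately. Everything we do
afterwards is deterministic, so the total variation error of the solved
instance is then at most that of the unsolved one.}

\section{Sampling by Sorting}
\label{sec:proof}

We now prove the sampling theorem.

\begin{quote}
\textbf{Theorem}~\cite{MDMM}. \emph{For every ensemble of
Sec.~\ref{sec:model}, a PRAM with polynomially many processors can generate
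an instance with exactly the prescribed distribution, together with its
solution, in time polylogarithmic in $N$.}
\end{quote}

Let $s_t$ be the sorted row consisting of $t$ ones followed by $L-t$ zeros.
For a row $x$, let $\pi_x$ be the permutation of $[L]$ that lists first the
positions of the ones of $x$ and then those of the zeros, each in increasing
order. Thus $x\circ\pi_x=s_{|x|}$.

Draw an ordinary instance $(x_0,G,w)$, and for $n=1,\dots,D$ define
\begin{equation}
\label{eq:change}
x_n=G_n\bigl(s_{|x_{n-1}|}\circ w_n\bigr),
\qquad
w'_n=\pi_{x_{n-1}}\circ w_n .
\end{equation}
The sampler outputs the instance $(x_0,G,w')$ and the rows $x_1,\dots,x_D$.

\medskip
\emph{The rows solve the new instance.} We have
$x_{n-1}\circ w'_n=s_{|x_{n-1}|}\circ w_n$, so Eq.~\eqref{eq:solution} holds
with $w'$ in place of $w$.

\medskip
\emph{The new instance has the right distribution.} Fix $(x_0,G)$. The wiring
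$w'$ determines its own solution, and therefore determines
$w_n=\pi_{x_{n-1}}^{-1}\circ w'_n$ for every $n$. So $w\mapsto w'$ is an
injection of a finite set into itself, hence a bijection. Since $w$ is
uniform, so is $w'$.

\medskip
\emph{The computation is fast.} The counts obey $|x_n|=f_n(|x_{n-1}|)$, where
\begin{equation}
\label{eq:table}
f_n(t)=\bigl|G_n(s_t\circ w_n)\bigr|,\qquad t=0,\dots,L.
\end{equation}
Each entry is a sum of $L$ gate outputs on known arguments, so all the tables
$f_n$ can be filled in at once. Compose them by doubling: start from
$F_n=f_n$, and for $d=1,2,4,\dots$ less than $D$, replace $F_n$ by
$F_n\circ F_{n-d}$ simultaneously for all $n>d$. A round costs one lookup per
entry, and by induction the round with step $d$ leaves
$F_n=f_n\circ\dots\circ f_{\max(1,\,n-2d+1)}$. After $\lceil\log_2D\rceil$
rounds we know every count $|x_n|=F_n(|x_0|)$. Equation~\eqref{eq:change} now
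gives all the rows in parallel, and then all the new wires. To tabulate
$\pi_x$ for this last step, put $c_i=x(1)+\dots+x(i)$ and write $i$ in place
$c_i$ if $x(i)=1$, or in place $|x|+i-c_i$ if $x(i)=0$. All the sums and
partial sums are found by the same doubling, with addition for composition.
This completes the proof.\hfill$\square$

\medskip
As an illustration, let $x_0=011$, so that $\pi_{x_0}$ is the list $2,3,1$.
Suppose that the first level consists of gates AND, OR, OR with addresses
$(1,3)$, $(3,3)$, $(2,3)$. Reading from the sorted row $110$, they produce
$x_1=001$. The new addresses are $(2,1)$, $(1,1)$, $(3,1)$, and with these
the same gates produce $001$ from the actual row $011$.

\section{Consequences of the Bijection}
\label{sec:more}

Let $\Phi$ denote the deterministic map $(x_0,G,w)\mapsto(x_0,G,w')$. None of
the following properties of $\Phi$ is needed for the theorem.

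\subsection{Other wiring ensembles}

The wires need not be independent. Let $\mu$ be the distribution of $w$ given
$(x_0,G)$, and assume only that
\[
\mu(\sigma_1\circ w_1,\dots,\sigma_D\circ w_D)=\mu(w_1,\dots,w_D)
\]
for every wiring $w$ and all permutations $\sigma_1,\dots,\sigma_D$ of $[L]$.
Then $\mu(w')=\mu(w)$ for each $w$. Since $w$ is the only wiring sent to
$w'$, the probability of producing $w'$ is $\mu(w)=\mu(w')$. Thus, for any
such ensemble, a fast sampler of instances yields a fast sampler of solved
instances.

This covers gates that choose their inputs uniformly without replacement. It
also covers wirings chosen uniformly subject to every output being read
exactly $k$ times, when all in-degrees are $k$. In these ensembles the values
on different terminals are in general dependent even when the previous row is
given, so the independent trials of~\cite{MDMM} do not apply as they stand.

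\subsection{Gates of bounded in-degree}

Suppose that every in-degree is at most a constant $k$. Given an instance
$I$, we can then compute $\Phi(I)$ and its solution in $\bigo(\log N)$ time
with $\bigo(N)$ processors, on a PRAM with concurrent reads and words of
$\bigo(\log N)$ bits. For comparison, the trials of~\cite{MDMM} involve
$N(L+1)$ gate evaluations.

Every step of Sec.~\ref{sec:proof} already meets these bounds except filling
in the tables~\eqref{eq:table}. For that step, note that the output of a gate
can differ between $s_{t-1}$ and $s_t$ only if $t$ is one of its addresses.
Let each gate write a record with key $0$ holding its output on $s_0$. For
each of its distinct addresses $a$, let it also write a record with key $a$
holding its output on $s_a$ minus its output on $s_{a-1}$. Then $f_n(t)$ is
the sum of the records of level $n$ with key at most $t$. On each level, add
a record holding zero for every key $0,\dots,L$, sort the $\bigo(L)$ records
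by key, and take partial sums. The last record with key $t$ supplies
$f_n(t)$. The bounds follow from Cole's theorem that $m$ keys can be sorted
in $\bigo(\log m)$ time with $m$ processors~\cite{Cole}.

\subsection{The inverse map}

The sampler is given $I$, but what it solves is $\Phi(I)$. To make it solve a
prescribed instance $J$, we would have to supply $\Phi^{-1}(J)$. Conversely,
once the solution of $J$ is known, the formula
$w_n=\pi_{x_{n-1}}^{-1}\circ w'_n$ gives $\Phi^{-1}(J)$ fast. Hence solving
$J$ and inverting $\Phi$ at $J$ are equivalent under fast reductions,
instance by instance. On any family of these circuits that is hard to
evaluate in parallel, $\Phi$ is therefore hard to invert in parallel.
Permutations that are easy to compute in parallel but $\PP$-hard to invert
were constructed earlier by H{\aa}stad~\cite{Hastad}.

\section{Discussion}
\label{sec:disc}

We have obtained the sampling theorem from a single substitution,
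Eq.~\eqref{eq:change}. It shares with~\cite{MDMM} the deterministic task of
following the counts through the levels, but it dispenses with both of the
random stages that surround that task there. To justify those stages one
shows that selecting a chain of trials does not bias them, that the terminal
values have the correct joint law given the preceding levels, and that the
conditional choice of wires restores independent uniform addresses. Here the
address $w_n(p)$ of a terminal $p$ does the work of both stages. Whether it
is at most $|x_{n-1}|$ decides the truth value that $p$ receives, and its
position in the sorted row decides which gate supplies that value. No
randomness is added or discarded, and the verification reduces to the fact
that a circuit determines its own solution.

The argument does not decide which ensembles are hard to evaluate. It shows
that, when single gates are easy to evaluate and the wiring distribution has
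the permutation symmetry used above, a solved instance costs only
polylogarithmically more parallel time to generate than an unsolved one.

\end{document}
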